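\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}[theorem]{Statement}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\up}[1]{\langle #1\rangle}

\begin{document}
\title{How Much Faster is Collecting Coupons with Many Friends?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``coupon collecting with friends'' problem of Alistarh and Davies, $m$ collectors each sample $r_c$ coupons from a set of $n$, and then trade in $r_e$ random pairwise interactions. We give a fine-grained analysis for large groups: $m,n\to\infty$ with $\ln n=m^{o(1)}$.

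For constants $\lambda,c>0$, with $r_c\sim\lambda n$ and $r_e\sim cm(\ln\ln n)^2$, the best achievable fraction of complete collectors tends to $\lambda-\frac{3}{2\pi^2c}$, truncated to $[0,1]$. The impossibility proof covers every strategy that cannot foresee future interactions, and the matching strategy is centrally coordinated.

For $r_c=(1+\eps)n$ with $m^{-1/8}\le\eps=O(1)$, we determine the number of interactions needed for \emph{everyone} to finish within a factor $4+o(1)$, and within $1+o(1)$ whenever $(\ln\ln n)^2/\ln m$ tends to $0$ or to $\infty$. When this ratio tends to $0$, we also find the limiting optimal success probability in the critical window where the samples first become sufficient.
\end{abstract}

\section{Introduction}
Anyone who has tried to fill a sticker album knows that the last few stickers are the expensive ones. With $n$ equally likely coupons, a lone collector needs about $n\ln n$ samples. A group of $m$ collectors who pool their purchases does much better, since it only needs $m$ copies of each coupon in total. This problem was studied for fixed $m$ by Newman and Shepp \cite{NS60} and by Erd\H{o}s and R\'enyi \cite{ER61}. For growing $m$ the limit law goes back to Ivchenko; see Castro and Marinho \cite{CM26} for the history and a recent proof. Once $m\gg\ln n$, each collector needs only $(1+o(1))n$ samples.

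Alistarh and Davies \cite{AD21} asked how much of this saving survives when collectors meet only in random pairs. They showed that $r_c=36(n+\frac{n\ln n}{m})$ samples each and $r_e=O(m\log mn)$ interactions suffice. For $r_c\le\frac14n\ln n$, they showed that this order of interactions is necessary to succeed with probability $1-\frac1n$. They also asked for a finer analysis, giving exact terms and covering the case in which the samples are barely sufficient.

We give such an analysis when $m,n\to\infty$ and $\ln n=m^{o(1)}$. This includes every polynomial relation between $m$ and $n$, and also much larger $n$. Our main result, Theorem~\ref{thm:fraction}, determines the fraction of collectors that can finish. In particular, with $r_e\sim cm(\ln\ln n)^2$ for a constant $c$, the number of samples needed for all but $o(m)$ collectors to finish is
\[
r_c=\Big(1+\frac{3}{2\pi^2c}+o(1)\Big)n .
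\]
The constant cannot be improved even by a planner who sees all holdings at all times.

If everyone must finish, and $r_c=(1+\eps)n$ with $m^{-1/8}\le\eps=O(1)$, two costs compete:
\begin{equation}\label{eq:R}
R_1=\frac{m\ln(\eps m)}{2\min\{\eps,1\}}
\qquad\text{and}\qquad
R_2=\frac{3}{2\pi^2}\cdot\frac{m(\ln\ln n)^2}{\eps}.
\end{equation}
The first is the cost of delivering a single coupon to everyone. The second is the cost of assembling different coupons into sets. Theorem~\ref{thm:all} places the optimum, up to $1+o(1)$, between $\max\{R_1,R_2\}$ and $(\sqrt{R_1}+\sqrt{R_2})^2$. Finally, for $(\ln\ln n)^2=o(\ln m)$, Theorem~\ref{thm:window} gives the limiting success probability in the window where $m$ copies of every coupon first exist.

The constant $3/\pi^2$ comes from Pemantle's min-plus tree. This is a binary tree of depth $k$ with value $1$ at the leaves, in which each node takes the sum or the minimum of its children according to a fair coin. Auffinger and Cable \cite{AC17} proved that the logarithm of the root value, divided by $\sqrt{\pi^2k/3}$, has limiting distribution function $x^2$ on $[0,1]$. We prove the estimates we need directly, but the quadratic profile in Section~\ref{sec:upper} and the exponentially tailed comparison law in Lemma~\ref{lem:minplus} are adapted from their work. Our contribution is to show that collectors can realize this recursion, and that no way of exchanging beats it to first order.

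Two other ingredients are classical: amplification by AND/OR formulas, as in Valiant \cite{V84}, and shrinkage of formulas under random restrictions, due to Subbotovskaya \cite{S61}. Spreading a single coupon is a discrete load balancing problem \cite{SS12,BFKK18}, and we use the even-splitting rule from that literature in our last stage.

\subsection{The Formal Problem Setting}
We use the model of \cite{AD21}, which has two phases.
\begin{enumerate}
\item Each of $m$ collectors draws $r_c$ independent uniform samples from $[n]$.
\item Then $r_e$ independent uniform pairs of distinct collectors interact in turn. Each pair may redistribute its coupons between its two members in any way.
\end{enumerate}
A \emph{strategy} chooses the redistributions. It may use all samples, all interactions so far, and its own randomness, but it does not know future interactions. The strategies we construct use this freedom: they are centrally coordinated, and collectors sometimes hand over coupons that they need themselves.

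Let $x_v(\alpha)$ be the number of copies of coupon $\alpha$ held by collector $v$. Then $v$ holds $\min_\alpha x_v(\alpha)$ \emph{full sets}, and is \emph{complete} if this number is positive. We write $N$ for the total number of full sets held at the end. A strategy \emph{succeeds} if every collector ends up complete.

\subsection{Preliminaries}
Throughout the paper we assume
\begin{equation}\label{eq:regime}
m,n\to\infty\qquad\text{and}\qquad \ln n=m^{o(1)}.
\end{equation}
We put $L=\ln\ln n$, so $L=o(\ln m)$, and $\kappa=3/\pi^2$. We write $x_+=\max\{x,0\}$, use ``w.h.p.'' for probability $1-o(1)$, and omit rounding where it is harmless.

Each interaction takes $2/m$ units of \emph{time}. An event occurs \emph{at rate at least $x$} if its conditional probability in each interaction is at least $2x/m$. Thus a given pair meets at rate at least $1/m$. The number of occurrences in time $t$ then dominates a binomial variable of mean $xt$. A nonnegative quantity \emph{decays at rate $x$} if each interaction multiplies it by at most $1-2x/m$ in conditional expectation.

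Besides the inequalities of Chernoff and Azuma, we use negative association.

\begin{statement}[\cite{DR98}]\label{st:na}
Throw balls independently into bins, each ball with its own distribution. Let $E_1,\dots,E_k$ be events determined by the occupancies of disjoint sets of bins. If they are all increasing, or all decreasing, then $\Prob{\bigcap_iE_i}\le\prod_i\Prob{E_i}$.
\end{statement}

\section{How Quickly Can Full Sets Be Assembled?}\label{sec:upper}
We begin with the strategy. An \emph{album} is a bundle of distinct coupons, identified with a subset of $[n]$. Two collectors holding albums $A$ and $B$ can rearrange them into $A\cup B$ and $A\cap B$. If $A$ and $B$ lack a coupon independently, with probabilities $e^{-w}$ and $e^{-w'}$, then the new exponents are $w+w'$ and roughly $\min\{w,w'\}$. The aim is to raise as many exponents as possible past $\ln n$.

Call a random placement of coupons a \emph{supply of size $S$} if it is independent of future interactions and the following holds for each coupon. Its copies are placed by independent trials, each trial placing at most one copy, and every collector receives at least $S/m$ copies in expectation. The collection phase gives a supply of size $mr_c/n$.

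\begin{lemma}\label{lem:assemble}
Fix $\delta\in(0,1)$. Let $L\le\ell=o(\ln m)$, $m^{1/3}\le S\le m/\delta$ and $\delta S\le U\le S$. From a supply of size $S$, some strategy assembles $S-U$ full sets in time
\[
(1+\delta)\kappa\ell^2m/U
\]
with probability $1-e^{-\Omega(\sqrt\ell)}$. Each collector holds $O(1)$ of these sets. The implied constants depend only on $\delta$.
\end{lemma}

\begin{proof}
Choose small constants $\beta,\gamma,\eta>0$ in this order, each in terms of $\delta$ and the earlier ones. Decisions about which albums to move or combine will depend only on the sequence of interactions, never on the contents of the albums.

\medskip\noindent\emph{Making albums.}
Let $q=\lceil\ell^{3/2}m/S\rceil$, and designate $\lfloor(1-\beta)m/q\rfloor$ collectors as hubs. Each hub takes the whole supply of the first $q-1$ non-hubs she meets who have not already given theirs away. Together with her own supply, this forms her \emph{pile}. At least $\beta m$ potential donors always remain, so after time $2q/\beta$ a given pile is finished with probability $1-e^{-\Omega(q)}$.

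From a finished pile we form $k=\lfloor(1-\beta)qS/m\rfloor=\Theta(\ell^{3/2})$ albums. The $i$th contains the coupons that have at least $i$ copies in the pile. By Chernoff's bound, a given album lacks a given coupon with probability at most $e^{-b}$, where $b=\beta^2\ell^{3/2}/2$.

Next, for time $4k$, the hubs hand out their albums, one per interaction, to collectors who have received fewer than $C=\lceil4/\delta\rceil$. There are at most $S$ albums, so at most $m/4$ collectors are ineligible. Albums not handed out are abandoned. By Chernoff's and Markov's inequalities, at least $(1-3\beta)S$ albums are handed out, except with probability $e^{-\Omega(\ell^{3/2})}$. All this takes time $O(\ell^{3/2}m/S)$. From now on nobody holds more than $C$ albums.

\medskip\noindent\emph{Combining albums.}
Each album has a \emph{weight}, initially $1$, and a \emph{support}, initially the set consisting of its pile. We only combine albums with disjoint supports. Their union gets the sum of the weights, their intersection gets the minimum, and both get the union of the supports. Each of the two collectors keeps one of the results.

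There will be $O(\ell)$ rounds, and each album is combined at most once per round. So a support contains $2^{O(\ell)}$ piles, and a pile lies in $k2^{O(\ell)}$ supports. Hence the support of any album meets those of only $m^{o(1)}$ others.

Condition on the interactions. After $j$ rounds, an album of weight $w$ lacks a given coupon with probability at most $e^{-(b-j)w}$. This follows by induction, using Statement~\ref{st:na} for unions, and a union bound together with $w\ge1$ for intersections. Since $b-j\ge1$ throughout, an album of weight at least $2e^\ell$ fails to be full with probability at most $ne^{-2e^\ell}\le e^{-e^\ell}$. By Markov's inequality, at most $\beta S$ such albums fail at the end, except with probability $e^{-e^\ell}/\beta$. It therefore suffices to leave at most $U-4\beta S$ albums with weight below $2e^\ell$.

\medskip\noindent\emph{Levels.}
For $d\in\mathbb Z$ let $g_d=\lfloor\gamma^{-1}\ln(1+e^{-\gamma|d|})\rfloor$. This vanishes for $|d|$ greater than some constant $D$. Put $\Gamma=\sum_{d\in\mathbb Z}g_d$. As $\gamma\to0$,
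\[
\gamma^2\Gamma\longrightarrow\int_{\mathbb R}\ln(1+e^{-|x|})\,dx=\frac{\pi^2}{6},
\]
so we may choose $\gamma$ with $2\gamma^2\Gamma\ge(1-\beta)/\kappa$.

Let $i_0=\lceil\beta\ell/\gamma\rceil$ and $i_1=i_0+\lceil(\ell+1)/\gamma\rceil$. The \emph{level} of an album of weight $w$ is $i_0+\lfloor\gamma^{-1}\ln w\rfloor$. Albums of level above $i_1$ have weight at least $2e^\ell$. For $d\ge0$, combining albums of levels at least $a$ and $a-d$ gives albums of levels at least $a+g_d$ and $a-d$.

We maintain the following invariant for an increasing parameter $\theta$:
\begin{equation}\label{eq:inv}
\text{for every $i\ge0$, at most }F_\theta(i):=\frac{mi^2}{2\Gamma\theta}\text{ albums have level at most $i$.}
\end{equation}
It holds initially for the value $\theta_0$ with $F_{\theta_0}(i_0)=S$. We are done on reaching the value $\theta_1$ with $F_{\theta_1}(i_1)=U-4\beta S$. Both values are $\Theta(\ell^2m/S)$, and
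\[
\theta_1\le\frac{(1+\beta)^2+o(1)}{(1-\beta)(1-4\beta/\delta)}\cdot\frac{\kappa\ell^2m}{U}.
\]
We show that a round lasting time $\sqrt\ell+(1+20\beta)\tau$ increases $\theta$ by $\tau:=\eta\ell m/S$, with probability $1-e^{-\Omega(\sqrt\ell)}$. Then $O(\ell)$ rounds suffice, and the lemma follows for small $\beta$.

\medskip\noindent\emph{One round.}
Sort the albums by increasing level, and give the $j$th the \emph{label} $\min\{i\ge0:F_\theta(i)\ge j\}$. By \eqref{eq:inv}, labels are lower bounds on levels. All labels are $O(\ell)$, and each is carried by $O(S/\ell)$ albums. For $i_0/2\le i=O(\ell)$, put $\nu_i=mi/(\Gamma\theta)=\Theta(S/\ell)$. The constants in these estimates do not depend on $\eta$. We have $F_\theta(i)-F_\theta(i-1)\sim\nu_i$ and, for small $\eta$,
\begin{equation}\label{eq:need}
F_\theta(i)-F_{\theta+\tau}(i)\le\frac{\Gamma\tau\nu_i^2}{2m}\le\frac{\beta\nu_i}{2}.
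\end{equation}

Call two albums \emph{close} if their labels differ by at most $2D$, and call a collector \emph{crowded} if she holds two close albums. For time $\sqrt\ell$, each crowded collector picks an album from a close pair and tries to pass it on, with at most one album moving per interaction. The recipient must hold fewer than $C$ albums, none of them close to it. At least $m/2$ collectors qualify. The number of close pairs sharing a holder starts at most at $CS$ and never increases. Each crowded collector accounts for at most $C^2$ of these pairs, so their number decays at a constant rate. With probability $1-e^{-\Omega(\sqrt\ell)}$, crowded collectors then hold only $O(S/\ell^2)$ albums. These collectors sit out the rest of the round.

Call a label $a\ge i_0/2$ \emph{active} if at least $(1-\beta)\nu_a$ albums carry it. For each unordered pair of active labels $a,a'$ with $|a-a'|\le D$, set a quota of $(1+\beta)\tau\nu_a\nu_{a'}/m$ combinations, halved if $a=a'$. When two uncrowded collectors meet, they combine every pair of albums, one from each, that are unused in this round, have disjoint supports, and count towards an unmet quota. These pairs do not overlap, because neither collector is crowded.

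For small $\eta$, the quotas use at most $\beta\nu_a$ albums of label $a$. So at least $(1-3\beta)\nu_a$ remain available throughout. After excluding intersecting supports, at least $(1-7\beta)\nu_a\nu_{a'}$ pairs of albums can serve an unmet quota, again halved if $a=a'$. They are held by distinct pairs of collectors. Each quota is $\Theta(S/\ell)$, so Chernoff's bound shows that all quotas are met in time $(1+20\beta)\tau$, except with probability $e^{-\Omega(S/\ell)}$.

It remains to check \eqref{eq:inv} for $\theta+\tau$. It is trivial if $i<i_0$, or if there are at most $F_{\theta+\tau}(i)$ albums altogether. Otherwise $i=O(\ell)$, and by \eqref{eq:need} all labels in $[i_0/2,i]$ are active. For each combination, replace the labels $(a,a-d)$ by $(a+g_d,a-d)$. Labels remain lower bounds on levels, and one of them moves past $i$ exactly when $i-g_d<a\le i$. The number of labels moving past $i$ is therefore at least
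\[
(1+\beta-o(1))\Big(\frac{g_0}{2}+\sum_{d\ge1}g_d\Big)\frac{\tau\nu_i^2}{m}\ge\frac{\Gamma\tau\nu_i^2}{2m}.
\]
At most $F_\theta(i)$ albums had label at most $i$ at the start, so \eqref{eq:need} completes the proof.
\end{proof}

\section{Can Any Strategy Do Better?}\label{sec:lower}
A general strategy need not keep albums at all. It may gather many coupons in a few hands, or steer each coupon separately using the whole configuration. We show that this does not help to first order.

\begin{lemma}\label{lem:limit}
Let $\lambda=r_c/n=\Theta(1)$ and $t=2r_e/m$. Suppose that $t=\Omega(L^2)$, $t\le m^{1/8+o(1)}$ and $\ln\ln t=o(L)$. Then under every strategy, w.h.p.,
\[
\frac Nm\le\max\Big\{\lambda-(1-o(1))\frac{\kappa L^2}{t},\ o(1)\Big\}.
\]
\end{lemma}

We will describe the holdings by a distribution on subsets of $[n]$. One interaction is dominated, in expectation, by a fixed operator on such distributions. The iterates of this operator are smooth enough for the comparison to be repeated $r_e$ times, and their value is controlled by the min-plus recursion.

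The next four lemmas are under the hypotheses of Lemma~\ref{lem:limit}. By conditioning on its own randomness, we may assume the strategy is deterministic. Put
\[
K=4\big\lceil e^4\lambda t\lceil\ln mn\rceil\big\rceil=tm^{o(1)},\qquad p=\frac{K}{m-1}=o(1).
\]

\begin{lemma}\label{lem:load}
W.h.p., $x_v(\alpha)\le K/4$ for all $v$ and $\alpha$ throughout the process.
\end{lemma}

\begin{proof}
Let $k=\lceil\ln mn\rceil$. Condition on the samples, and consider $k$ of them that initially have exactly $j$ holders. The number of holders falls by at most one per interaction. When it equals $i$, it falls with probability at most $\binom i2/\binom m2$. So it ever reaches $1$ with probability at most
\[
\binom{r_e}{j-1}\prod_{i=2}^j\frac{i(i-1)}{m(m-1)}\le j!\Big(\frac tm\Big)^{j-1}.
\]
The expected number of $k$-sets of samples of the same coupon with exactly $j$ initial holders is at most $n\binom mj\binom{jr_c}{k}n^{-k}\le n\frac{m^j}{j!}(e\lambda)^k$. Hence the expected number of same-coupon $k$-sets that are ever in one hand is at most $kmn(e\lambda t)^k$. If some $x_v(\alpha)$ exceeds $K/4$, there are at least $(K/4k)^k\ge(e^4\lambda t)^k$ such sets. By Markov's inequality this has probability at most $kmne^{-3k}=o(1)$.
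\end{proof}

Give each collector $v$ a list of $K$ \emph{layers}. For $1\le i\le K/2$ the $i$th layer is $z_{v,i}=\{\alpha:x_v(\alpha)\ge i\}$, and the remaining layers are empty. Let $\mu_j$ be the distribution of a uniformly chosen one of the $mK$ layers after $j$ interactions. Then $\mu_j(\emptyset)\ge\frac12$, and on the event of Lemma~\ref{lem:load} we have $N=mK\mu_{r_e}([n])$.

For a distribution $\mu$ on subsets of $[n]$, let $\mu\up G$ be the probability that a sample from $\mu$ contains $G$. Write $\mu\preceq\mu'$ if $\mu\up G\le\mu'\up G$ for all $G\subseteq[n]$. With $A,B$ independent samples from $\mu$, let $\T\mu$ be the law of
\[
\begin{cases}
A\cup B&\text{with probability }p,\\
A\cap B&\text{with probability }p,\\
A&\text{with probability }1-2p.
\end{cases}
\]
For fixed $B$, each of the conditions $A\cup B\supseteq G$ and $A\cap B\supseteq G$ is either impossible or of the form $A\supseteq G'$. Replacing one argument at a time therefore shows that $\T$ preserves $\preceq$. So the polynomial
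\[
\Psi_k(\mu):=(\T^k\mu)([n])
\]
is monotone with respect to $\preceq$.

\begin{lemma}\label{lem:dom}
If all $x_v(\alpha)\le K/4$ after $j$ interactions, then $\Exp{\mu_{j+1}\mid\text{the past}}\preceq\T\mu_j$.
\end{lemma}

\begin{proof}
Fix a nonempty $G$, and let
\[
\chi(A,B)=\mathbf 1_{A\cup B\supseteq G}+\mathbf 1_{A\cap B\supseteq G}-\mathbf 1_{A\supseteq G}-\mathbf 1_{B\supseteq G}.
\]
This is the indicator that $A\cup B$ contains $G$ while neither $A$ nor $B$ does.

Collector $v$ has $a_v=\min_{\alpha\in G}x_v(\alpha)$ layers containing $G$. If $u$ and $v$ interact, then however they exchange, the number of such layers between them afterwards is at most
\[
\min_{\alpha\in G}\big(x_u(\alpha)+x_v(\alpha)\big)=:a_u+a_v+g.
\]
For $1\le d\le g$, consider the layers $z_{u,a_u+d}$ and $z_{v,a_v+g+1-d}$ before the exchange. Both indices are at most $K/2$, and neither layer contains $G$. Their union does contain $G$, because a coupon outside both has at most $a_u+a_v+g-1$ copies at $u$ and $v$ together. Therefore $g\le\sum_{i,i'}\chi(z_{u,i},z_{v,i'})$.

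Average over the pair $u,v$, and let $A,B$ be independent samples from $\mu_j$. The expected increase of $\mu_j\up G$ is at most
\[
\frac{1}{mK}\cdot\frac{(mK)^2}{m(m-1)}\,\Exp{\chi(A,B)}=p\,\Exp{\chi(A,B)}=(\T\mu_j)\up G-\mu_j\up G.\qedhere
\]
\end{proof}

We can represent $\T^k$ by a random formula $\Phi_k$. The formula $\Phi_0$ is a single leaf. With probability $p$ each, $\Phi_{k+1}$ is the union or the intersection of two independent copies of $\Phi_k$; otherwise it is a single copy. When the leaves are independent samples from $\mu$, the value of $\Phi_k$ has law $\T^k\mu$. This formula can have vastly more leaves than there are collectors. Even so, $\Psi_k$ has small derivatives. Below, $\|\cdot\|$ is the $\ell_1$ norm.

\begin{lemma}\label{lem:smooth}
Let $k\le r_e$, and let $\mu,\mu'$ each give mass at least $\frac12$ to $\emptyset$. Then $|\Psi_k(\mu')-\Psi_k(\mu)|\le\|\mu'-\mu\|$. Moreover, for $0\le h\le1$,
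\[
\Big|\frac{d^2}{dh^2}\Psi_k\big(\mu+h(\mu'-\mu)\big)\Big|\le\Lambda\|\mu'-\mu\|^2,\qquad\text{where }\Lambda=O\big((Kt\ln n)^2\big).
\]
\end{lemma}

\begin{proof}
Write $\delta_A$ for the point mass at $A$. We have $\T\mu=\mu+p\,\Exp{\delta_{A\cup B}+\delta_{A\cap B}-\delta_A-\delta_B}$, and the bracket vanishes if $A$ or $B$ is $\emptyset$ or $[n]$. So if two distributions differ by $a(\delta_{[n]}-\delta_\emptyset)$, then so do their images under $\T$. Take $a=\frac12\|\mu'-\mu\|$, and let $\nu$ be the pointwise minimum of $\mu$ and $\mu'$. Both $\mu$ and $\mu'$ lie between $\nu+a\delta_\emptyset$ and $\nu+a\delta_{[n]}$ in the order $\preceq$. The first claim follows.

For the second claim, write $\mu'-\mu=\sum_{z\ne\emptyset}\xi(z)(\delta_z-\delta_\emptyset)$, and draw the leaves of $\Phi_k$ from $\tilde\mu=\mu+h(\mu'-\mu)$. Fix sets $z,z'$ and distinct leaves $i,j$. For $a,b\in\{0,1\}$, let $f_{ab}$ indicate that the formula has value $[n]$ after the following substitution: leaf $i$ is set to $z$ if $a=1$ and to $\emptyset$ otherwise, and leaf $j$ is set to $z'$ if $b=1$ and to $\emptyset$ otherwise. Put $\Delta_{ij}=f_{11}-f_{10}-f_{01}+f_{00}$. By the product rule, the second derivative equals
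\[
\sum_{z,z'\ne\emptyset}\xi(z)\xi(z')\,\mathbf E\sum_{i\ne j}\Delta_{ij}.
\]
So it suffices to prove $\mathbf E\sum_{i\ne j}|\Delta_{ij}|\le\Lambda$ for each $z,z'$.

Let $\eta=1/(6Kt)$, and generate the leaves as follows. Independently, each is declared \emph{free} with probability $\eta$, and is then given the value $\emptyset$. Otherwise it is drawn from $(\tilde\mu-\eta\delta_\emptyset)/(1-\eta)$. Since $\Delta_{ij}$ depends only on the formula and the other leaves,
\begin{equation}\label{eq:free}
\mathbf E\sum_{i\ne j}|\Delta_{ij}|=\eta^{-2}\,\mathbf E\sum_{i\ne j\text{ both free}}|\Delta_{ij}|.
\end{equation}

Fix a coupon $\alpha$. Whether $\alpha$ belongs to the value is an AND/OR formula, in which we treat free leaves as variables and other leaves as constants. Eliminate the constants, and let $J_\alpha$ be the set of variables that survive. Let $g_k=\Exp{2^{|J_\alpha|}\mathbf 1_{J_\alpha\ne\emptyset}}$ for the formula $\Phi_k$. When a nonconstant formula is joined to a constant, one of the two gates keeps it unchanged and the other gives a constant. Hence $g_0=2\eta$ and
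\[
g_{k+1}\le(1-2p)g_k+2p(g_k^2+g_k)=g_k+2pg_k^2.
\]
It follows that $1/g_{k+1}\ge1/g_k-2p$. For $k\le r_e$ this gives $1/g_k\ge3Kt-2pr_e\ge Kt\ge1$. So $J=\max_\alpha|J_\alpha|$ satisfies $\Prob{J\ge x}\le n2^{-x}$ for $x\ge1$, and $\Exp{J^2}=O(\ln^2n)$.

We claim that the sum on the right of \eqref{eq:free} is at most $3J^2$. By monotonicity $|\Delta_{ij}|\le1$, and $\Delta_{ij}\ne0$ forces $f_{00}=0$, $f_{11}=1$ and $f_{10}=f_{01}$. Let $\alpha$ be the first coupon missing from the value when all free leaves are empty.
\begin{itemize}
\item If $f_{10}=f_{01}=1$, then $i,j\in J_\alpha$. This gives at most $J^2$ pairs.
\item If $f_{10}=f_{01}=0$, then at least one of $i,j$ lies in $J_\alpha$. Suppose $i$ does. Let $\alpha'$ be the first coupon missing after $z$ is placed at $i$; this does not depend on $j$. Then $j\in J_{\alpha'}$. Together with the symmetric case, this gives at most $2J^2$ pairs.
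\end{itemize}
So the left side of \eqref{eq:free} is at most $3\eta^{-2}\Exp{J^2}=O((Kt\ln n)^2)$.
\end{proof}

\begin{lemma}\label{lem:minplus}
For $\bar\mu=\Exp{\mu_0}$, we have $K\Psi_{r_e}(\bar\mu)\le\max\{\lambda-(1-o(1))\kappa L^2/t,\ o(1)\}$.
\end{lemma}

\begin{proof}
Let $\omega=\lambda/(K(1-1/t))$. Define $\mu^*$ as follows. With probability $1-\omega$, take the empty set and give it weight $0$. Otherwise include each coupon independently with probability $1-1/t$, and give the set weight $1$.

Let $p_i$ be the probability that a given collector samples a given coupon at least $i$ times. Then $\sum_{i\ge1}p_i=\lambda$ and $p_i\le1-4^{-\lambda}\le1-1/t$. By Statement~\ref{st:na}, for nonempty $G$,
\[
\bar\mu\up G\le\frac1K\sum_{i\ge1}p_i^{|G|}\le\frac\lambda K\Big(1-\frac1t\Big)^{|G|-1}=\mu^*\up G.
\]
So it suffices to bound $\Psi_{r_e}(\mu^*)$.

Propagate the weights through $\Phi_k$, adding at unions and taking minima at intersections. Let $W_k$ be the weight at the root. With $W_k'$ an independent copy, for $b\ge0$ we have
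\begin{equation}\label{eq:rec}
\Prob{W_{k+1}>b}=\Prob{W_k>b}+p\,\Prob{\max\{W_k,W_k'\}\le b<W_k+W_k'}.
\end{equation}
In particular $\Prob{W_k>0}=\omega$ for all $k$.

Given the formula and the leaf weights, coupons are missing from the value independently. By induction, each is missing with probability at least $t^{-W_k}$. Put $y=\ln n/(2\ln t)$, so that $\ln y\sim L$. If $W_k=0$, the value is empty. If $0<W_k\le y$, it is $[n]$ with probability at most $e^{-\sqrt n}\le e^{-t}$. Thus
\begin{equation}\label{eq:toW}
\Psi_{r_e}(\mu^*)\le\Prob{W_{r_e}>y}+\omega e^{-t}.
\end{equation}

Fix $\zeta\in(0,1)$, and let
\[
C_\zeta=\iint_{\substack{0<u,v\le1\\u+v>1}}\frac{du\,dv}{(uv)^{1+\zeta}},\qquad\rho=\frac{\ln y}{2C_\zeta pr_e}.
\]
The integral is finite, and as $\zeta\to0$ it tends to $\int_0^1\frac{-\ln(1-u)}{u}\,du=\pi^2/6$. Since $K\rho=O(L/t)=o(1)$, we can choose $x_0>0$ with $\rho x_0+\rho/\zeta=\omega$. Let $Y=0$ with probability $1-\omega$, and on the remaining event let $\ln Y$ have the density
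\[
f(x)=\rho e^{-\zeta(x-x_0)_+}\qquad(x\ge0),
\]
whose total mass is $\omega$. Then $Y$ stochastically dominates $W_0$.

We claim that one step of the recursion, applied to $Y$, gives a variable dominated by $e^hY$, where $h=pC_\zeta\rho$. For $0\le b<e^h$ we have $\Prob{e^hY>b}=\omega$, and there is nothing to prove. Let $b\ge e^h$. For $1\le w\le b$ we have $f(\ln w)\le f(\ln b)(w/b)^{-\zeta}$. So the increment in \eqref{eq:rec} is at most
\[
pC_\zeta f(\ln b)^2\le hf(\ln b)\le\int_{\ln b-h}^{\ln b}f(x)\,dx=\Prob{e^hY>b}-\Prob{Y>b},
\]
which proves the claim.

Sums and minima are monotone and commute with scaling, so $W_k$ is dominated by $e^{kh}Y$. As $r_eh=\frac12\ln y$, we obtain
\[
\Prob{W_{r_e}>y}\le\Prob{Y>\sqrt y}\le\max\{\omega-\tfrac12\rho\ln y,\ \rho/\zeta\}.
\]
Finally, $K\omega=\lambda+O(1/t)$ and $\frac12K\rho\ln y\sim L^2/(2C_\zeta t)$. Substituting in \eqref{eq:toW} and letting $\zeta\to0$ slowly gives the lemma.
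\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
For $-m\le j<0$, let $\mu_j$ be the conditional expectation of $\mu_0$ given the samples of the first $m+j$ collectors. Thus $\mu_{-m}=\bar\mu$. Consider
\[
M_j=\Psi_{r_e-j_+}(\mu_j)\qquad(-m\le j\le r_e),
\]
stopped at the first $j\ge0$ at which some $x_v(\alpha)$ exceeds $K/4$.

Each step changes $\mu_j$ by at most $4/m$ in norm. So, given the past, all possible values of $\mu_{j+1}$ are within $8/m$ of one another and of their mean. By Lemma~\ref{lem:smooth}, $M_{j+1}$ is within $8/m$ of its conditional mean. Now expand $\Psi$ to second order about the conditional mean of $\mu_{j+1}$. That mean equals $\mu_j$ for $j<0$. For $j\ge0$ before stopping, it is $\preceq\T\mu_j$ by Lemma~\ref{lem:dom}. Since $\Psi_k$ is monotone and $\Psi_k(\T\mu)=\Psi_{k+1}(\mu)$, we get
\[
\Exp{M_{j+1}\mid\text{the past}}\le M_j+32\Lambda/m^2.
\]
There are $O(mt)$ steps. By Azuma's inequality and Lemma~\ref{lem:load}, w.h.p.,
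\[
\frac Nm=KM_{r_e}\le K\Psi_{r_e}(\bar\mu)+O\bigg(\frac{Kt\Lambda}{m}+K\sqrt{\frac{t\ln m}{m}}\bigg).
\]
The error is at most $m^{o(1)}(t^6/m+t^{3/2}/\sqrt m)$, which is $o(1/t)$ for $t\le m^{1/8+o(1)}$. Lemma~\ref{lem:minplus} completes the proof.
\end{proof}

Lemmas~\ref{lem:assemble} and~\ref{lem:limit} have the same constant, and together they give our main result.

\begin{theorem}\label{thm:fraction}
Assume \eqref{eq:regime}. Fix $\lambda,c>0$, let $r_c\sim\lambda n$ and $r_e\sim cm(\ln\ln n)^2$, and put
\[
\phi=\Big(\lambda-\frac{3}{2\pi^2c}\Big)_+.
\]
Every strategy ends w.h.p.\ with at most $(\phi+o(1))m$ full sets. Some strategy ends w.h.p.\ with at least $(\phi-o(1))m$ full sets and at least $(\min\{\phi,1\}-o(1))m$ complete collectors.
\end{theorem}

\begin{proof}
The available time is $t\sim2cL^2$, so the first claim follows from Lemma~\ref{lem:limit}.

For the second we may assume $\phi>0$. For small $\delta$, apply Lemma~\ref{lem:assemble} with $\ell=L$, $S=mr_c/n$ and $U=(1+2\delta)\kappa L^2m/t$. This leaves time $\Omega(t)\to\infty$, during which anyone holding two or more of the $S-U$ sets gives one to any collector she meets who holds none. While fewer than $\min\{m,S-U\}-\delta m$ collectors hold a set, at least $\delta m$ hold none. Also $\Omega(m)$ hold at least two, since each holds $O(1)$. Each interaction then serves a new collector with probability $\Omega(1)$, so w.h.p.\ this situation ends within $O(m)$ interactions. Now let $\delta\to0$ slowly.
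\end{proof}

\section{What Happens When Everyone Must Finish?}
We now account for the last few collectors. For the upper bound, we assemble more than $m$ sets and then distribute them.

\begin{lemma}\label{lem:distribute}
Fix $\delta>0$. Suppose that $m+s$ full sets have been assembled, where $m^{1/4}\le s\le(1-\delta)m$. Then w.h.p.\ all collectors can be completed in further time $t_0+(1+o(1))\frac ms\ln s$, where $t_0=O(\ln m)$. If $s=\Omega(m)$ and each collector holds $O(1)$ of the sets, then $t_0=o(\ln m)$.
\end{lemma}

\begin{proof}
Interacting collectors split their sets as evenly as possible. Let $a_v$ be the number held by $v$, and let $Z=\sum_v(a_v-2)_+^2$. By convexity, $Z$ never increases. At least $\delta m/2$ collectors hold at most one set. When one of them meets a collector with $2+b>2$ sets, both end with at most $2+b/2$, so $Z$ falls by at least $b^2/2$. Thus $Z$ decays at rate $\delta/4$. Initially $Z\le4m^2$, and $Z=O(m)$ in the second case of the lemma. So after a time $t_0$ as stated, w.h.p.\ $Z\le s/\ln m$.

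From then on, if $h$ collectors have no set, the number with at least two is
\[
h+s-\sum_v(a_v-2)_+\ge h+s',\qquad\text{where }s'=\lfloor s-s/\ln m\rfloor.
\]
The number $h$ never increases, and it falls with probability at least $h(h+s')/\binom m2$ in each interaction. The number of remaining interactions is therefore dominated by a sum of independent geometric variables with these parameters. This sum has mean at most
\[
\binom m2\sum_{h\ge1}\frac{1}{h(h+s')}\sim\frac{m^2\ln s}{2s}
\]
and variance $O(m^4/s^2)$. Chebyshev's inequality finishes the proof.
\end{proof}

When the surplus is $o(m)$, we apply Lemma~\ref{lem:assemble} repeatedly. This works from any starting configuration.

\begin{lemma}\label{lem:scarce}
Suppose every coupon has at least $m+s$ copies, placed arbitrarily, where $m^{1/3}\le s=o(m)$. Then some strategy succeeds w.h.p.\ in time $(1+o(1))\frac ms\big(\sqrt{\ln s}+\sqrt\kappa L\big)^2$.
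\end{lemma}

\begin{proof}
Assembled sets are put aside, and the other copies are called \emph{loose}. Suppose each coupon has at least $S\le2m$ loose copies. For $10m\ln m$ interactions, send each loose copy held by the interacting pair to one of the two by an independent fair coin. Given the interactions, the copies move independently, and the distribution of each evolves by pairwise averaging. Each averaging step multiplies the squared Euclidean distance from the uniform distribution by $1-\frac1{m-1}$ in expectation. So, with probability $1-O(m^{-5})$, all transition probabilities over this period are at least $\frac1m-\frac1{m^2}$. We then have a supply of size $S-2$.

Let $\ell=\max\{L,(\ln m)^{1/3}\}$. Fix a small $\delta>0$ and a large constant $H$. Start with $S=m+s$. While $S>2Hs$, mix as above, and use Lemma~\ref{lem:assemble} with $U=(S-2)/3$ to put aside $\lfloor S/2\rfloor$ sets, reducing $S$ by that amount. The assembly times form a geometric series with sum $O(\ell^2m/(Hs))$, where the implied constant is absolute.

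We end with $Hs\le S\le2Hs$. For a parameter $\theta\in[\delta,1-\delta]$, mix once more and apply Lemma~\ref{lem:assemble}, with a sufficiently small constant, to $U=\theta s-2$. There are now $m+(1-\theta)s$ full sets, and we finish by Lemma~\ref{lem:distribute}.

There are $O(\ln(m/s))$ stages, each failing with probability $e^{-\Omega(\sqrt\ell)}=o(1/\ln m)$. Mixing takes total time $O(\ln m\cdot\ln(m/s))=o(\frac ms\ln s)$. For large $H$, the total time is at most
\[
(1+O(\delta))\,\frac ms\Big(\frac{\kappa\ell^2}{\theta}+\frac{\ln s}{1-\theta}\Big).
\]
Over $\theta\in(0,1)$, the bracket has minimum $(\sqrt{\ln s}+\sqrt\kappa\ell)^2$, attained at some $\theta^*$. Taking $\theta=\delta+(1-2\delta)\theta^*$ loses a factor $1+O(\delta)$. Replacing $\ell$ by $L$ changes the minimum by a factor $1+o(1)$. Now let $\delta\to0$ slowly.
\end{proof}

The second lower bound that we need looks at a single coupon.

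\begin{lemma}\label{lem:single}
Let $s\to\infty$ and $s_*=\min\{s,m\}$, and fix $\delta>0$. Suppose some coupon has at most $m+s$ copies and is initially missed by $\Omega(m)$ collectors. If $r_e\le(1-\delta)\frac{m^2\ln s_*}{2s_*}$, then every strategy fails w.h.p.
\end{lemma}

\begin{proof}
Let $h$ be the number of collectors without this coupon. It falls by at most one per interaction, and only when one of them meets a collector with two or more copies. There are at most $\min\{h+s,m\}\le h+s_*$ such collectors. So, once the value $h$ has first been reached, each interaction reaches $h-1$ for the first time with probability at most $q_h=h(h+s_*)/\binom m2$.

The number of interactions needed therefore dominates a sum of independent geometric variables with parameters $q_h$, for $1\le h\le am$, where $a>0$ is a small constant. This sum has mean $\binom m2(\ln s_*+O(1))/s_*$ and variance $O(m^4/s_*^2)$. The claim follows from Chebyshev's inequality.
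\end{proof}

When $r_c=O(n)$, the collectors miss a given coupon independently, each with probability at least $4^{-r_c/n}$. By Chernoff's bound and \eqref{eq:regime}, w.h.p.\ \emph{every} coupon is missed by $\Omega(m)$ collectors. So that hypothesis of Lemma~\ref{lem:single} holds in both applications below.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:regime}. Let $r_c=(1+\eps)n$ with $m^{-1/8}\le\eps=O(1)$, define $R_1,R_2$ by \eqref{eq:R}, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item If $r_e\ge(1+\delta)(\sqrt{R_1}+\sqrt{R_2})^2$, then some strategy succeeds w.h.p.
\item If $r_e\le(1-\delta)\max\{R_1,R_2\}$, then every strategy fails w.h.p.
\end{enumerate}
Thus there is a sharp threshold at $R_1$ if $(\ln\ln n)^2/\ln m\to0$, and at $R_2$ if $(\ln\ln n)^2/\ln m\to\infty$.
\end{theorem}

\begin{proof}
For the first part, by passing to subsequences we may assume that $\eps\to0$ or that $\eps=\Theta(1)$. If $\eps\to0$, Chernoff's bound shows that w.h.p.\ every coupon has at least $m+(1-o(1))\eps m$ copies, and Lemma~\ref{lem:scarce} applies.

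If $\eps=\Theta(1)$, apply Lemma~\ref{lem:assemble} directly to the samples, with $\ell=L$, $S=(1+\eps)m$ and $U=\theta\eps m$. Then apply the second case of Lemma~\ref{lem:distribute} with $s=(1-\theta)\min\{\eps,1\}m$, ignoring any additional sets. Up to a factor arbitrarily close to $1$, this uses $R_2/\theta+R_1/(1-\theta)$ interactions. Choose $\theta$ as in Lemma~\ref{lem:scarce}.

For the second part, some coupon has at most the average number $(1+\eps)m$ of copies, so Lemma~\ref{lem:single} gives the bound $R_1$. It remains to treat the case $R_2\ge R_1$, in which $L^2=\Omega(\ln m)$. Extra interactions can be ignored, so we may take $r_e=(1-\delta)R_2$. Then $t=(1-\delta)\kappa L^2/\eps$ satisfies the hypotheses of Lemma~\ref{lem:limit}, since $\ln\ln t\le\ln\ln m=o(L)$. Hence, w.h.p.,
\[
\frac Nm\le\max\Big\{1+\eps-\frac{(1-o(1))\eps}{1-\delta},\ o(1)\Big\}<1.\qedhere
\]
\end{proof}

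For example, if $r_c=2n$ and $\ln n\sim(\ln m)^2$, the threshold is $\frac12m\ln m=o(m\log mn)$. So the lower bound of \cite{AD21} for success probability $1-\frac1n$ does not extend to constant success probability, contrary to the conjecture made there.

\section{What Happens With Barely Enough Samples?}
Finally, we consider the window in which success first becomes possible. Let $\overline\Phi$ be the upper tail of the standard normal distribution, and define $z$ by $\overline\Phi(z)=1/n$. Then $z\sim\sqrt{2\ln n}$. We use the following case of Cram\'er's theorem.

\begin{statement}[see \cite{F71}, Section XVI.7]\label{st:cramer}
If $X$ is Poisson with mean $\nu\to\infty$, and $0\le a=o(\nu^{1/6})$, then $\Prob{X<\nu-a\sqrt\nu}\sim\overline\Phi(a)$.
\end{statement}

\begin{theorem}\label{thm:window}
Let $m,n\to\infty$ with $(\ln\ln n)^2=o(\ln m)$. Suppose that, for constants $x\in\mathbb R$ and $c>0$,
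\[
r_c=n+\frac{n}{\sqrt m}\Big(z+\frac{x+o(1)}{z}\Big)\qquad\text{and}\qquad r_e\sim\frac c4\,z\,m^{3/2}\ln m.
\]
Then the best success probability over all strategies tends to $\exp(-e^{1/c-x})$.
\end{theorem}

\begin{proof}
Put $\sigma=\sqrt m/z=m^{1/2-o(1)}$, and let the rarest coupon have $m+s$ copies. First suppose that the total number of samples is Poisson with mean $mr_c$. The coupon counts are then independent Poisson variables with mean $\nu=m+z\sqrt m+(x+o(1))\sigma$. By Statement~\ref{st:cramer}, for fixed $u$, each count is below $m+u\sigma$ with probability asymptotic to
\[
\overline\Phi\Big(z+\frac{x-u+o(1)}{z}\Big)\sim\frac{e^{u-x}}{n}.
\]
Hence $\Prob{s\ge u\sigma}\to\exp(-e^{u-x})$. The Poisson total has standard deviation $O(\sqrt{mn})=o(n\sigma)$, which corresponds to an $o(1)$ change in $x$. By monotonicity, the same limit holds with exactly $mr_c$ samples.

Now $r_e\sim c\,m^2\ln\sigma/(2\sigma)$. For fixed $u>1/c$, Lemma~\ref{lem:scarce} gives success w.h.p.\ on the event $s\ge u\sigma$, because $L^2=o(\ln\sigma)$. For fixed $0<u<1/c$, Lemma~\ref{lem:single} gives failure w.h.p.\ on the event $s<u\sigma$. Letting $u\to1/c$ proves the theorem.
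\end{proof}

Integers $r_c$ of this form exist for every $x$ when $n\gg\sqrt{m\ln n}$, for instance when $n=m$. As $c\to\infty$, the limit becomes the known Gumbel law $\exp(-e^{-x})$ for pooled collections \cite{CM26}. Limiting the interactions shifts that law by exactly $1/c$.

\section{Conclusions and Open Problems}
For large groups, the rate at which random pairwise meetings can turn loose coupons into full sets is governed by the min-plus recursion. Taking unions and intersections of albums attains this rate to first order, and no other way of exchanging exceeds it.

Three cases remain unresolved. When $(\ln\ln n)^2$ and $\ln m$ have the same order, the bounds in Theorem~\ref{thm:all} differ by a factor of up to $4$. Our strategy finishes assembling before it starts distributing, and the exact threshold presumably requires overlapping the two. Next, the error term in Lemma~\ref{lem:limit} restricts the lower bound $R_2$ to $\eps\ge m^{-1/8}$, whereas Lemma~\ref{lem:scarce} works down to the critical window. Finally, we do not know whether the constant $\frac{3}{2\pi^2}$ remains optimal for smaller groups, where $\ln n$ is a fixed power of $m$ and our method of keeping supports disjoint no longer applies.

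\end{document}
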